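# THIRD-ORDER MINIMAX ESTIMATION IN LOCALLY MISSPECIFIED MOMENT CONDITION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum Hellinger distance (HD) estimator and its exponentially tilted version (ETHD) are minimax robust to local misspecification at first order, but other efficient estimators attain the same bound. This paper solves the minimax problem to third order, among all estimators. We consider the mean square error for a scalar parameter in a regularly identified model, with i.i.d. data and a smooth moment function whose envelope has all moments. The data distribution ranges over a shrinking Hellinger or other smooth divergence neighborhood of known positive radius, subject to moment bounds. Whatever the divergence, the bound is attained by empirical likelihood, or by its exponentially tilted version (ETEL), after an explicit recentring. The optimal estimator is asymptotically unique. Unless a matrix of third moments vanishes, HD and ETHD miss the bound under every smooth plug-in recentring. Recentred ETEL also keeps the limit distribution of ETEL under global misspecification.

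Keywords: moment condition models; local misspecification; Hellinger distance; empirical likelihood; minimax robust estimation; higher-order efficiency.

## 1. Introduction

Moment restrictions are rarely exact, and many estimators are efficient when they are. It is therefore natural to choose among these estimators by their behavior when the restrictions fail.

Kitamura, Otsu and Evdokimov (2013, KOE hereafter), building on Beran (1977), proposed a criterion for this choice. They consider the largest mean square error over a Hellinger ball of radius $r/\sqrt n$ around a distribution in the model. For regular and Fisher consistent estimators, $n$ times this risk is asymptotically at least $(1+4r^2)B$, where $B$ is the efficient variance. The minimum Hellinger distance (HD) estimator attains this bound.

Antoine and Dovonon (2018) sought an estimator that is also well-behaved under global misspecification. Schennach (2007) had obtained that property by inserting the weights of exponential tilting (ET) into the criterion of empirical likelihood (EL), which gives ETEL. Antoine and Dovonon insert them into the Hellinger criterion, and show that the resulting ETHD estimator attains the KOE bound.

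These results do not settle which estimator is the most robust. The worst perturbation in a small divergence ball depends, at first order, only on the influence function, which all efficient estimators share (Andrews, Gentzkow and Shapiro, 2020; Armstrong and Kolesár, 2021). The optimality results of Bonhomme and Weidner (2022) and Andrews, Li and Shang (2026) are also of first order. Ruckdeschel (2010a,b) expands the worst-case risk to higher order, for location M-estimators on contamination neighborhoods, and optimizes within that class.

Under correct specification, higher-order theory does separate efficient estimators. Newey and Smith (2004) show that bias-corrected EL has the smallest higher-order variance among bias-corrected GMM and generalized EL estimators. Like its parametric predecessors (Efron, 1975; Pfanzagl and Wefelmeyer, 1978), this comparison holds the bias fixed. Bounds over all estimators, such as those of Levit (1980) and Dalalyan, Golubev and Tsybakov (2006), are attained by procedures tuned to the parameter set. Following Lindsay (1994), one might expect the Hellinger criterion to give up some higher-order efficiency in exchange for robustness.

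We show that there is no such exchange in worst-case mean square error over these neighborhoods. We assume i.i.d. data, regular identification, and a smooth moment function whose envelope has all moments. The neighborhoods have a known positive radius and impose bounds on these moments. Those bounds are void when the envelope is constant. We obtain three results.

1. We expand the normalized worst-case risk of smooth efficient estimators up to $o(1/n)$. It follows that a shifted version of ETEL is at least as good as HD and ETHD to this order, for every radius and divergence. It is strictly better unless a matrix $K$ of third moments vanishes.
2. We prove a local minimax bound to the same order over *all* estimators, with no condition of regularity, Fisher consistency or unbiasedness. This is the main result. A recentred ETEL attains the bound. Any estimator that attains it agrees with this one up to $o(1/n)$ under a least favorable mixture.
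3. The radius and the divergence enter the optimal estimator only through its recentring. No estimator attains the bounds for two neighborhood systems that call for different recentrings.

The proof of the bound represents a likelihood estimator as an approximate Bayes rule, as in Bickel, Götze and van Zwet (1985). It also uses pairs of model distributions whose neighborhoods touch, as in Donoho and Liu (1988). The new step is to choose between the two members of each pair with probabilities that cancel the shrinkage induced by the prior. This requires a positive radius, and the bound has no counterpart at radius zero.

Section 2 defines the risk and the estimators. Section 3 expands the risk, and Section 4 gives the minimax theorem. Section 5 contains an example and Section 6 concludes. Proofs are in Appendices A and B.

## 2. Risk and estimators

### 2.1. The model

Let $X_1,\dots,X_n$ be i.i.d., with empirical distribution $P_n$. Let $\Theta\subset\mathbb R^p$ be compact, and let $g(x,\theta)\in\mathbb R^m$ with $m>p$. The model $\mathcal P$ consists of the distributions $P$ such that $E_Pg(X,\theta)=0$ for some $\theta\in\Theta$. The parameter of interest is a scalar $\tau(\theta)$.

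We fix $P_*\in\mathcal P$ and write $E_*$ for $E_{P_*}$. For a signed measure $Z$, $Zf$ stands for $\int f\,dZ$. As in KOE, $H^2(Q,P)=\int(\sqrt{dQ}-\sqrt{dP})^2$.

**Assumption 1.**

*(i) $E_*g(X,\theta)=0$ has a unique solution $\theta^*$, which is interior to $\Theta$.*

*(ii) $\tau$ and each $g(x,\cdot)$ are infinitely differentiable on an open set containing $\Theta$. On this set, $g$ and each of its derivatives in $\theta$ is bounded by a constant multiple of $D(x)$, where $D\ge1$ and $E_*D^j<\infty$ for all $j$.*

*(iii) At $\theta^*$, $E_*(\partial g/\partial\theta')$ has rank $p$, $E_*(gg')$ is nonsingular and $\partial\tau/\partial\theta\ne0$.*

We say that $P\in\mathcal P$ is *near $P_*$* if $dP/dP_*\le2$ and $H(P,P_*)$ is below a small constant. Such a $P$ has a unique parameter value $\theta(P)$, and we set $\tau_P=\tau(\theta(P))$. With all functions evaluated at $\theta(P)$, let
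$$G=E_P\frac{\partial g}{\partial\theta'},\quad \Omega=E_P(gg'),\quad \Sigma=(G'\Omega^{-1}G)^{-1},\quad \kappa=\Sigma\frac{\partial\tau}{\partial\theta},\quad \zeta=\Omega^{-1}G\kappa .$$
The efficient influence function is $\psi_P=-\zeta'g$, and the efficient variance is $B(P)=E_P\psi_P^2$.

Choose an $m\times(m-p)$ matrix $\Xi$ with $\Xi'G=0$ and $\Xi'\Omega\Xi=I$. The vector $y_P=\Xi'g$ collects the standardized overidentifying moments. Let
$$K(P)=E_P(\psi_P\,y_Py_P').$$
Its trace and its Frobenius norm $\|K\|$ do not depend on the choice of $\Xi$.

Finally, let $\Psi(x,\theta)=\tau(\theta)-\zeta'g(x,\theta)$, with $\zeta$ held fixed. Write $\Psi_\theta$ and $\Psi_{\theta\theta}$ for its gradient and Hessian at $\theta(P)$, and define
$$\beta_{EL}(P)=\tfrac12\operatorname{tr}(\Sigma E_P\Psi_{\theta\theta})-E_P(\Psi_\theta'\Sigma G'\Omega^{-1}g),\tag{1}$$
$$\gamma(P)=E_P\psi_P^3+4\kappa'E_P(\psi_P\Psi_\theta)+2\kappa'(E_P\Psi_{\theta\theta})\kappa .\tag{2}$$
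The first is the bias coefficient of EL. The second is the derivative of $B$ along a path in $\mathcal P$ with score $\psi_P$.

### 2.2. Neighborhoods and worst-case risk

A *divergence function* is a convex $\phi:[0,\infty)\to[0,\infty]$ that is infinitely differentiable near 1, with $\phi(1)=\phi'(1)=0$ and $\phi''(1)=1$. Its *index* is $1+\phi'''(1)$. In the Cressie–Read family this is the usual index: $-1$ for EL, $-1/2$ for HD and $0$ for ET.

If $Q=wP+Q^\perp$ is the Lebesgue decomposition of $Q$, let
$$I(Q,P)=E_P\phi(w)+\Big(\lim_{x\to\infty}\phi(x)/x\Big)\int dQ^\perp .$$

Fix a divergence function $\phi$ with index $c$, a radius $\rho>0$, and finite constants $d_j\ge4E_*D^j$. The neighborhood of $P$ is
$$\mathcal B_n(P)=\Big\{Q:\ I(Q,P)\le\frac{\rho^2}{2n},\ \ E_QD^j\le d_j\text{ for all }j\Big\}.$$
The worst-case risk of an estimator $\delta$ is
$$R_n(\delta,P)=\sup_{Q\in\mathcal B_n(P)}n\int(\delta-\tau_P)^2\,dQ^{\otimes n}.$$
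The center $P$ ranges over
$$\mathcal N_n=\{P\in\mathcal P:\ dP/dP_*\le2,\ H(P,P_*)\le n^{-1/4}\}.$$

The Hellinger ball of radius $r/\sqrt n$ corresponds to $\phi(w)=2(\sqrt w-1)^2$ and $\rho=2r$. Theorem 4.2 of Antoine and Dovonon (2018) bounds one moment over this ball, whereas we bound all of them. If $D$ is constant, $\mathcal B_n(P)$ is the full ball.

### 2.3. Estimators

Let $\phi_{in}$ and $\phi_{out}$ be divergence functions. For each $\theta$, let $\hat\pi(\theta)$ minimize $\sum_i\phi_{in}(n\pi_i)$ over probability vectors with $\sum_i\pi_ig(X_i,\theta)=0$. The *two-divergence estimator* $\hat\theta$ minimizes $\sum_i\phi_{out}(n\hat\pi_i(\theta))$ over those $\theta$ for which $\hat\pi(\theta)$ exists. If there is no solution, $\hat\theta$ is any point of $\Theta$.

We write $a$ for the index of $\phi_{out}$. Thus $a=-1$ for EL and ETEL, $a=-1/2$ for HD and ETHD, and $a=0$ for ET.

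A *plug-in recentring* $b(P)$ is a function of $\theta(P)$ and of the expectations of products of at most three entries of $g$ and its first two derivatives. It is required to be infinitely differentiable near the value of these arguments at $P_*$. Examples are $\beta_{EL}$, $\gamma/B$ and $\operatorname{tr}K$. Its sample version $\hat b$ is computed at $(P_n,\hat\theta)$, and is set to zero if it is undefined or exceeds $n^{1/4}$ in absolute value.

**Definition 1.** *(Smooth efficient estimator) A uniformly bounded estimator $\hat\tau$ is smooth efficient if there are*

- *a map $Y(x)$ into a separable Hilbert space, with norm bounded by a constant times a power of $D$, and*
- *real functions $t$ and $t_1$ of class $C^6$ near $E_*Y$,*

*such that the following hold.*

*(i) Uniformly in $P\in\mathcal N_n$ and $Q\in\mathcal B_n(P)$, outside an event of $Q^{\otimes n}$-probability $O(n^{-4})$,*
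$$\hat\tau=t(P_nY)+t_1(P_nY)/n+O(n^{-2}).$$

*(ii) For $P\in\mathcal P$ near $P_*$, $t(PY)=\tau_P$ and $t'(PY)(Y(x)-PY)=\psi_P(x)$ for all $x$.*

The *bias coefficient* of such an estimator is
$$\beta(Q)=t_1(QY)+\tfrac12E_Q\,t''(QY)(Y-QY,Y-QY).$$
Its *kernel* at $P_*$ is $k(x_1,x_2)=t''(E_*Y)(Y(x_1)-E_*Y,\,Y(x_2)-E_*Y)$. Its *curvature* is the matrix
$$A=E_*\big[k(X_1,X_2)\,y_{P_*}(X_1)y_{P_*}(X_2)'\big].$$

**Theorem 2.1.** *(Bias and curvature) Let Assumption 1 hold. For every two-divergence estimator and plug-in recentring, $\tau(\hat\theta)+\hat b/n$ is smooth efficient. For $P\in\mathcal P$ near $P_*$,*
$$\beta(P)=\beta_{EL}(P)-\frac{1+a}2\operatorname{tr}K(P)+b(P),\qquad A=-(1+a)K(P_*).$$
*Two-step GMM with a fixed positive definite first-step weight is also smooth efficient.*

The bias formula is that of Newey and Smith (2004), and of Schennach (2007) for ETEL. What we need in addition is an approximation that is uniform over the neighborhoods.

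## 3. HD and ETHD beyond first order

Define
$$\beta^*(P)=-\frac{(2+\rho^2)\,\gamma(P)}{4B(P)}+\frac{\rho^2(2c+1)\,E_P\psi_P^3}{12B(P)} .\tag{3}$$
For Hellinger balls, this reduces to $\beta^*=-(r^2+\tfrac12)\gamma/B$.

**Theorem 3.1.** *(Expansion of the worst-case risk) Let Assumption 1 hold.*

*(i) For each smooth efficient $\hat\tau$ there is a constant $\Gamma(\hat\tau)$, given by (B.2), such that uniformly in $P\in\mathcal N_n$,*
$$R_n(\hat\tau,P)=(1+\rho^2)B(P)+\frac{2\rho\sqrt{B(P)}}{\sqrt n}\,\big|\beta(P)-\beta^*(P)\big|+\frac{\Gamma(\hat\tau)}n+o(n^{-1}).$$

*(ii) If two smooth efficient estimators have the same bias coefficient at all $P\in\mathcal P$ near $P_*$, then*
$$\Gamma(\hat\tau_1)-\Gamma(\hat\tau_2)=\tfrac12\big(\|A_1\|^2-\|A_2\|^2\big).$$

The first term is the KOE bound. On these neighborhoods it is attained by all the estimators of Theorem 2.1, including GMM.

The second term has no analogue under correct specification. The perturbation can push the estimate up or down, and the worse direction determines the risk. The bias $\beta^*/n$ balances the two directions.

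Part (ii) has the form of the classical curvature penalty (Efron, 1975; Amari, 1985). It contains neither $\rho$ nor $\phi$. In particular, nothing is gained by matching the divergence of the estimator to that of the neighborhood.

**Corollary 3.2.** *Let Assumption 1 hold, let $\hat\theta$ be HD or ETHD, and let $\tilde\tau=\tau(\hat\theta_{ETEL})-\operatorname{tr}\hat K/(4n)$. For every $\rho>0$ and every divergence function $\phi$, uniformly in $P\in\mathcal N_n$,*
$$R_n(\tau(\hat\theta),P)-R_n(\tilde\tau,P)=\frac{\|K(P_*)\|^2}{8n}+o(n^{-1}).$$

This follows at once from Theorems 2.1 and 3.1. Computing $\tilde\tau$ requires no knowledge of $\rho$ or $\phi$. The shift matters: without it, the ranking of ETEL and ETHD depends on which bias is closer to $\beta^*$.

## 4. The recentred ETEL estimator

### 4.1. Definition

Theorem 3.1 suggests an estimator with zero curvature and bias coefficient $\beta^*$. We define
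$$\hat\tau^*=\tau(\hat\theta_{ETEL})+\hat b/n,\qquad b=\beta^*-\beta_{EL},\tag{4}$$
and set $\Gamma^*=\Gamma(\hat\tau^*)$. By (1)–(3), the recentring is a closed-form function of sample moments.

The results of Section 4.2 are unchanged if ETEL is replaced by EL, or by any two-divergence estimator with $a=-1$.

### 4.2. Optimality under local misspecification

A constant estimator has zero risk at one center, so a bound over all estimators must let the center vary. The first-order risk varies with the center too. We therefore measure the largest excess over the KOE bound:
$$\mathcal E_n(\delta)=n\sup_{P\in\mathcal N_n}\big\{R_n(\delta,P)-(1+\rho^2)B(P)\big\}.$$
Here $\delta$ is any measurable function of the sample. It may depend on $P_*$, $\rho$ and $\phi$.

**Theorem 4.1.** *(Third-order minimax theorem) Under Assumption 1, for every $\rho>0$ and every divergence function $\phi$,*
$$\lim_{n\to\infty}\inf_\delta\mathcal E_n(\delta)=\lim_{n\to\infty}\mathcal E_n(\hat\tau^*)=\Gamma^* .$$
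*Moreover, there are numbers $\epsilon_n\to0$ and mixtures $\mathbb M_n$ of laws $Q^{\otimes n}$, with $Q\in\bigcup_{P\in\mathcal N_n}\mathcal B_n(P)$, such that for all large $n$ and every estimator $\delta$,*
$$\mathcal E_n(\delta)\ \ge\ \Gamma^*-\epsilon_n+(1-\epsilon_n)\int n^2(\delta-\hat\tau^*)^2\,d\mathbb M_n .\tag{5}$$

Inequality (5) gives uniqueness. Any sequence that attains the bound equals $\hat\tau^*+o(1/n)$ in $L^2(\mathbb M_n)$.

**Corollary 4.2.** *Let Assumption 1 hold.*

*(i) For every two-divergence estimator and plug-in recentring,*
$$\liminf_{n\to\infty}\mathcal E_n\big(\tau(\hat\theta)+\hat b/n\big)\ge\Gamma^*+\tfrac12(1+a)^2\|K(P_*)\|^2 .$$
*Equality holds for the recentring that makes $\beta=\beta^*$.*

*(ii) If two choices of $(\rho,\phi)$ give different values of $\beta^*(P_*)$, no sequence of estimators attains the bound of Theorem 4.1 for both.*

**Remark 1.** The positive radius is essential. Let $\rho=0$, and shrink a smooth efficient $\hat\tau$ to $\tau(\theta^*)+(1-n^{-3/4})(\hat\tau-\tau(\theta^*))$. By the expansions in Lemma B.1, its risk on $\mathcal N_n$ is $B(P)-2B(P)n^{-3/4}+O(n^{-1})$. Hence $\inf_\delta\mathcal E_n(\delta)\to-\infty$. When $\rho>0$, shrinkage adds to the bias caused by misspecification, and Theorem 4.1 shows that it cannot pay.

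### 4.3. Behavior under global misspecification

By construction, $|\hat\tau^*-\tau(\hat\theta_{ETEL})|\le n^{-3/4}$ for every sample. Thus $\hat\tau^*$ is $\sqrt n$-consistent and asymptotically normal around a pseudo-true value whenever ETEL is, with the same limit law as $\tau(\hat\theta_{ETEL})$. Sufficient conditions, which include exponential moments, are given in Theorem 10 of Schennach (2007).

Under those conditions, $\hat\tau^*$ has the global robustness sought by Antoine and Dovonon (2018). Under Assumption 1, it is efficient and locally minimax to third order.

## 5. Example: estimation of a population mean

Consider the model in Experiment 1 of Antoine and Dovonon (2018), with $g=(U,U^2-1)'$, $U=X-\theta$ and $\tau(\theta)=\theta$. If $U$ is symmetric, then $K=0$ and the curvature penalty vanishes.

Suppose instead that $U+1$ is standard exponential. The moments of $U$ of orders 3 to 6 are $2,9,44,265$. Then
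$$\psi=U-\frac{U^2-1}4,\qquad y=\frac{U^2-1}{\sqrt8},\qquad \Psi_\theta=\frac U2,\qquad \Psi_{\theta\theta}=-\frac12 .$$
It follows that $B=1/2$, $K=-5/2$, $E_*\psi^3=-1/4$, $\gamma=0$ and $\beta_{EL}=1/8$. For Hellinger balls, $\beta^*(P_*)=0$, and Theorem 3.1 gives the following values at $P_*$.

| Estimator | $\beta$ | Coefficient of $n^{-1/2}$ in $R_n$ |
|---|---|---|
| Recentred ETEL | $0$ | $0$ |
| EL, ETEL | $1/8$ | $\sqrt2\,r/4$ |
| HD, ETHD | $3/4$ | $3\sqrt2\,r/2$ |
| ET | $11/8$ | $11\sqrt2\,r/4$ |

The leading excess risk of ETHD is six times that of ETEL. After its own optimal recentring, the risk of ETHD still exceeds that of $\hat\tau^*$ by $25/(32n)+o(1/n)$.

## 6. Conclusion

In smooth, regularly identified moment models, the worst-case mean square error over shrinking divergence neighborhoods with bounded moments has an asymptotically unique minimax solution at third order. That solution uses the likelihood criterion, even when the neighborhoods are Hellinger balls. The extent and the nature of the misspecification enter through a scalar recentring.

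These results concern a scalar parameter, squared error and a known radius. They do not address a fixed fraction of gross errors, under which the ranking may differ.

## References

Amari, S. (1985). *Differential-Geometrical Methods in Statistics*. Springer, New York.

Andrews, I., Gentzkow, M., and Shapiro, J. M. (2020). 'On the informativeness of descriptive statistics for structural estimates', *Econometrica*, 88: 2231–2258.

Andrews, I., Li, R., and Shang, Y. (2026). 'Misspecification-averse estimation', arXiv:2604.23176.

Antoine, B., and Dovonon, P. (2018). 'Robust estimation with exponentially tilted Hellinger distance', Working paper.

Armstrong, T. B., and Kolesár, M. (2021). 'Sensitivity analysis using approximate moment condition models', *Quantitative Economics*, 12: 77–108.

Beran, R. (1977). 'Minimum Hellinger distance estimates for parametric models', *Annals of Statistics*, 5: 445–463.

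Bickel, P. J., Götze, F., and van Zwet, W. R. (1985). 'A simple analysis of third-order efficiency of estimates', in *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, vol. 2. Wadsworth.

Bonhomme, S., and Weidner, M. (2022). 'Minimizing sensitivity to model misspecification', *Quantitative Economics*, 13: 907–954.

Dalalyan, A. S., Golubev, G. K., and Tsybakov, A. B. (2006). 'Penalized maximum likelihood and semiparametric second-order efficiency', *Annals of Statistics*, 34: 169–201.

Donoho, D. L., and Liu, R. C. (1988). 'The "automatic" robustness of minimum distance functionals', *Annals of Statistics*, 16: 552–586.

Efron, B. (1975). 'Defining the curvature of a statistical problem (with applications to second order efficiency)', *Annals of Statistics*, 3: 1189–1242.

Kitamura, Y., Otsu, T., and Evdokimov, K. (2013). 'Robustness, infinitesimal neighborhoods, and moment restrictions', *Econometrica*, 81: 1185–1201.

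Levit, B. Ya. (1980). 'On asymptotic minimax estimates of the second order', *Theory of Probability and Its Applications*, 25: 552–568.

Lindsay, B. G. (1994). 'Efficiency versus robustness: The case for minimum Hellinger distance and related methods', *Annals of Statistics*, 22: 1081–1114.

Newey, W. K., and Smith, R. J. (2004). 'Higher order properties of GMM and generalized empirical likelihood estimators', *Econometrica*, 72: 219–255.

Pfanzagl, J., and Wefelmeyer, W. (1978). 'A third-order optimum property of the maximum likelihood estimator', *Journal of Multivariate Analysis*, 8: 1–29.

Ruckdeschel, P. (2010a). 'Higher order expansion for the MSE of M-estimators on shrinking neighborhoods', arXiv:1006.0037.

Ruckdeschel, P. (2010b). 'Consequences of higher order asymptotics for the MSE of M-estimators on neighborhoods', arXiv:1006.0123.

Schennach, S. M. (2007). 'Point estimation with exponentially tilted empirical likelihood', *Annals of Statistics*, 35: 634–672.

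## Appendix A. Proofs of the results in Section 2

### A.1. Preliminaries

The letters $C$ and $\varepsilon_0$ denote large and small positive constants, and "const" denotes a term that does not depend on $x$.

Let $\mathcal D$ be the class of functions bounded by a constant times a power of $D$. We write $O_{\mathcal D}(r)$ for a function bounded at *every* $x$ by $CrD(x)^j$, with $C$ and $j$ fixed, and similarly $o_{\mathcal D}(r)$. All remainders are uniform over the distributions under consideration.

A function $f$ is *tangent* at $P$ if $E_Pf=0$ and $E_P(fy_P)=0$. The entries of $G'\Omega^{-1}g$ are tangent, and hence so is $\psi_P$. Scores of smooth paths in $\mathcal P$ are tangent as well. To see this, differentiate the moment restriction and multiply by $\Xi'$.

We use four elementary facts.

First, by the Cauchy–Schwarz inequality,
$$\|(Q-Q')f\|\le H(Q,Q')\,\big(2E_Q\|f\|^2+2E_{Q'}\|f\|^2\big)^{1/2}.\tag{A.1}$$

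Second, let $P\in\mathcal P$ be near $P_*$. By (A.1), $E_Pg(X,\cdot)$ and its Jacobian are uniformly close to their values under $P_*$. Assumption 1 then implies that $\theta(P)$ is unique and that
$$|E_Pg(X,\theta)|\ge\varepsilon_0|\theta-\theta(P)|\quad\text{on }\Theta.\tag{A.2}$$

Third, fix $\eta\in(0,1/4)$ such that $\phi$ is smooth and $\phi''\ge1/2$ on $[1-2\eta,1+2\eta]$. For $|w^\circ-1|\le\eta$ and $w\ge0$, convexity gives
$$\phi(w)-\phi(w^\circ)-\phi'(w^\circ)(w-w^\circ)\ge\tfrac14\min\{|w-w^\circ|^2,\eta|w-w^\circ|\}\ge\varepsilon_0(\sqrt w-\sqrt{w^\circ})^2 .\tag{A.3}$$
Suppose that $Q^\circ=w^\circ P$, with $|w^\circ-1|\le\eta$ everywhere. Integrate (A.3). For the singular part of $Q$, divide by $w$ and let $w\to\infty$. This yields
$$I(Q,P)-I(Q^\circ,P)\ge(Q-Q^\circ)\phi'(w^\circ)+\varepsilon_0H^2(Q,Q^\circ).\tag{A.4}$$
Taking $Q^\circ=P$ shows that $H(Q,P)=O(n^{-1/2})$ on $\mathcal B_n(P)$.

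Fourth, for Hilbert-valued $Y\in\mathcal D$, the Marcinkiewicz–Zygmund inequality gives $\|(P_n-Q)Y\|=O(n^{-1/2})$ in every $L^j(Q^{\otimes n})$. This holds uniformly over the $Q$ that satisfy the moment bounds.

### A.2. Proof of Theorem 2.1

**Step 1: a criterion that depends on finitely many moments.** Let $F$ be the local inverse of $\phi_{in}'$, so that $F(0)=F'(0)=1$. Let $\tilde F$ and $\tilde\phi$ be the Taylor polynomials of degree 9, at 0, of $F$ and $\phi_{out}\circ F$. Put $\bar g=(1,g')'$.

Let $\mu$ list values for the expectations of the monomials in $g$ of degrees 1 to 10. Write $\mu_1$ and $\mu_2$ for its first and second moments, and $E_\mu$ for the corresponding linear functional on polynomials.

For $\mu$ near its value at $(P_*,\theta^*)$, the implicit function theorem gives a smooth solution $\nu(\mu)$ of
$$E_\mu[\tilde F(\nu'\bar g)\bar g]=(1,0')',\tag{A.5}$$
with $\nu=0$ when $\mu_1=0$. Set $\Lambda(\mu)=E_\mu\tilde\phi(\nu'\bar g)$ and $\lambda=\mu_2^{-1}\mu_1$.

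Linearizing (A.5) gives $\tilde F(\nu'\bar g)=1-\lambda'g+\varrho$, where $\varrho$ is a polynomial in $g$ with coefficients $O(|\mu_1|^2)$. Equation (A.5) also gives $E_\mu(\varrho g)=0$. Up to a polynomial with coefficients $O(|\mu_1|^4)$,
$$\tilde\phi(\nu'\bar g)=\tfrac12(\lambda'g)^2-\varrho\,\lambda'g-\tfrac{a-1}6(\lambda'g)^3 .$$
Therefore
$$\Lambda(\mu)=\tfrac12\mu_1'\mu_2^{-1}\mu_1-\tfrac{a-1}6E_\mu(\lambda'g)^3+O(|\mu_1|^4).\tag{A.6}$$
The remainder is smooth, so its first derivatives are $O(|\mu_1|^3)$.

**Step 2: the functional.** Let $Y(x)$ be the function of $\theta$ that lists these monomials and the products used in $b$. Regard it as an element of a Hilbert–Sobolev space on a smooth bounded neighborhood of $\Theta$, of order high enough to embed in $C^9$. Then $Y\in\mathcal D$, and the evaluation map $(z,\theta)\mapsto z(\theta)$ is $C^8$.

By (A.6), the Hessian of $\theta\mapsto\Lambda(z(\theta))$ at $(E_*Y,\theta^*)$ is $\Sigma^{-1}$. The first-order condition thus defines a $C^7$ map $\tilde\theta(z)$ near $E_*Y$. It satisfies $\tilde\theta(PY)=\theta(P)$ for $P\in\mathcal P$ near $P_*$.

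Let $t=\tau\circ\tilde\theta$. Let $t_1(z)$ be the recentring evaluated at $\tilde\theta(z)$ and $z(\tilde\theta(z))$.

**Step 3: uniform approximation.** Let $\epsilon=1/100$, $P\in\mathcal N_n$ and $Q\in\mathcal B_n(P)$. By Markov's inequality, outside an event of probability $O(n^{-4})$,
$$\max_iD(X_i)\le n^\epsilon,\qquad\|P_nY-PY\|\le n^{-1/2+\epsilon}.\tag{A.7}$$
We work on (A.7). Let $\Theta_n=\{\theta:|\theta-\theta(P)|\le n^{-1/2+3\epsilon}\}$.

For $\theta\in\Theta_n$, consider the equation $P_n[F(\nu'\bar g)\bar g]=(1,0')'$. Its Jacobian on $|\nu|\le n^{-1/3}$ is $E_*(\bar g\bar g')+o(1)$, so it has a unique solution there, of size $O(|P_ng|)$. The weights $F(\nu'\bar g_i)/n$ satisfy the Lagrange conditions. By (A.3) for $\phi_{in}$, they are the unique solution of the inner problem.

Since $|\nu'\bar g_i|\le Cn^{-1/2+4\epsilon}$, replacing $F$ by $\tilde F$ changes $\nu$ by $O(n^{-5+41\epsilon})$. The criterion $L(\theta)=n^{-1}\sum_i\phi_{out}(n\hat\pi_i(\theta))$ is therefore continuous on $\Theta_n$ and satisfies
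$$L(\theta)=\Lambda(P_nY(\theta))+O(n^{-4})\quad\text{on }\Theta_n,\qquad L(\theta(P))\le Cn^{-1+2\epsilon}.$$

Now take any $\theta\in\Theta$ with $L(\theta)\le L(\theta(P))$. By (A.3) for $\phi_{out}$,
$$n^{-1}\textstyle\sum_i|n\hat\pi_i(\theta)-1|\le Cn^{-1/2+\epsilon}.$$
The weights satisfy the moment constraint, so $|P_ng(\cdot,\theta)|\le Cn^{-1/2+2\epsilon}$. By (A.2), $\theta\in\Theta_n$.

Thus $\hat\theta$ exists and lies in $\Theta_n$. On this set, $\Lambda(P_nY(\cdot))$ is uniformly strongly convex, with minimizer $\tilde\theta(P_nY)$. Hence $\hat\theta=\tilde\theta(P_nY)+O(n^{-2})$ and $\hat b=t_1(P_nY)+O(n^{-2})$. This proves Definition 1(i).

**Step 4: derivatives.** Let $P\in\mathcal P$ be near $P_*$, and drop the subscript $P$. Let $Z$ be a signed measure of total mass zero that integrates all powers of $D$. We expand $t((P+Z)Y)$ in the scale of $Z$, writing $\approx$ for equality up to third-order terms.

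Hats denote integrals under $P+Z$ at $\tilde\theta$, and $\lambda=\hat\Omega^{-1}\hat g$. To first order, the condition defining $\tilde\theta$ is $G'\lambda=0$. So, to first order,
$$\tilde\theta-\theta(P)=\Delta:=-\Sigma G'\Omega^{-1}Zg,\qquad\lambda=\Xi\,Zy .$$
We have $(P+Z)\Psi(\cdot,\tilde\theta)=\tau(\tilde\theta)-\zeta'\hat g$ and $E\Psi_\theta=0$. Hence
$$\tau(\tilde\theta)-\tau_P\approx Z\psi+(Z\Psi_\theta)'\Delta+\tfrac12\Delta'(E\Psi_{\theta\theta})\Delta+\zeta'\hat g .$$

Let $g_\kappa=(\partial g/\partial\theta')\kappa$. By (A.6), the first-order condition in the direction $\kappa$ reads
$$\lambda'\hat G\kappa\approx E(\lambda'g_\kappa\,\lambda'g)-\tfrac{a-1}2E[\psi(\lambda'g)^2].$$
Put $v=gg'\zeta-g_\kappa$, so that $Ev=0$. Since $\zeta'\hat g=\lambda'\hat v+\lambda'\hat G\kappa$, we obtain
$$\zeta'\hat g\approx\lambda'\hat v-E(\lambda'v\,\lambda'g)-\tfrac{1+a}2E[\psi(\lambda'g)^2].$$
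This is of second order, which proves Definition 1(ii). With $v^\perp=v-E(vy')y$, the quadratic term is
$$\begin{aligned}\tfrac12t''(ZY,ZY)={}&(Z\Psi_\theta)'\Delta+\tfrac12\Delta'(E\Psi_{\theta\theta})\Delta\\&+(Zy)'\Xi'\Big(Zv^\perp+E\frac{\partial v}{\partial\theta'}\Delta\Big)-\frac{1+a}2(Zy)'K(Zy).\end{aligned}\tag{A.8}$$

The entries of $\Delta$ and $Zv^\perp$ are $Z$-integrals of tangent functions. Taking $Z=(e'y)P$ for $e\in\mathbb R^{m-p}$ therefore gives $A=-(1+a)K$. Taking $Z$ equal to the point mass at $x$ minus $P$, and averaging over $x$, gives the formula for $\beta$.

For later use, (A.8) at $P_*$ has the form
$$\tfrac12t''(ZY,ZY)=\sum_{j=1}^J(Z\xi_j)(Zf_j)-\frac{1+a}2(Zy)'K(Zy).\tag{A.9}$$
Here $\xi_j,f_j\in\mathcal D$ do not depend on the two divergences, and each $\xi_j$ is tangent.

Finally, on (A.7) both GMM steps are within $O(n^{-1/2+\epsilon})$ of $\theta(P)$, by (A.2). Their first-order conditions express them as $C^7$ functions of $P_nY$. The usual linearization gives Definition 1(ii). □

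## Appendix B. Local misspecification

In this appendix, $\psi$, $y$, $B$ and $K$ without arguments refer to $P_*$.

Fix a smooth function $\ell$ with compact support, with $\ell(z)=z$ near 0 and $|\ell|\le\eta/8$. Write $P[f]$ for the distribution whose density with respect to $P$ is proportional to $\exp\ell(f)$. For a given $P$, the ratio of any two such densities lies in $[1-\eta,1+\eta]$.

For a smooth efficient estimator, let
$$T(Q)=t(QY),\qquad V(Q)=E_Q\big(t'(QY)(Y-QY)\big)^2,$$
$$M(Q)=\sqrt n\,(T(Q)-\tau_P)+\beta(Q)/\sqrt n .$$
The functionals $T$, $\beta$ and $V$ are $C^4$ functions of $E_Q(Y,Y\otimes Y)$, where $Y\otimes Y$ carries the trace norm.

For such a functional $S$, let $\nabla S_Q(x)$ be its influence function at $Q$. By (A.1),
$$S(Q')-S(Q)=(Q'-Q)\nabla S_Q+O(H^2),\qquad\nabla S_{Q'}-\nabla S_Q=O_{\mathcal D}(H),\tag{B.1}$$
where $H=H(Q,Q')$.

Let $\chi(x)=E_*[\psi(X)k(X,x)]$. Direct differentiation gives $\nabla V_{P_*}=\psi^2-B+2\chi$. By Lemma B.2, $\chi$ is the same for all smooth efficient estimators. So is the function
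$$h=\chi+\frac{\psi^2+2\chi}{2\rho^2}-\frac c2\psi^2 .$$

### B.1. Proofs of the main theorems

**Proof of Theorem 3.1.** (i) For $P\in\mathcal N_n$, let $Q_s=P[s\psi_P+s^2h]$. The function $2I(Q_s,P)/s^2$ is smooth and equals $B(P)$ at $s=0$. Hence
$$e=\operatorname{sign}(s)\sqrt{2I(Q_s,P)}$$
is a smooth change of parameter near 0, uniformly in $P$. With $s=s(e)$, define
$$\Phi_P(e)=\Big(\rho\,\frac{T(Q_s)-\tau_P}e+\frac{e\,\beta(Q_s)}\rho\Big)^2+V(Q_s).$$
This function has uniformly bounded derivatives up to order three.

At $e=\pm\rho/\sqrt n$, we have $Q_s\in\mathcal B_n(P)$ and $\Phi_P(e)=M(Q_s)^2+V(Q_s)$. Lemma B.3 applies to both points, and together they cover both signs of $M$. With Lemma B.1, this gives
$$\begin{aligned}R_n(\hat\tau,P)&=\max_\pm\Phi_P(\pm\rho/\sqrt n)+W/n+o(n^{-1})\\&=\Phi_P(0)+\frac{\rho|\Phi_P'(0)|}{\sqrt n}+\frac{\rho^2\Phi_P''(0)/2+W}n+o(n^{-1}).\end{aligned}$$

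The coefficient $\Phi_P''(0)$ is a continuous function of finitely many $P$-expectations of polynomials in $(\psi_P,h)$, multiplied by $1$, $Y$ or $Y\otimes Y$. By (A.1) and (B.1), it converges to $\Phi_{P_*}''(0)$ uniformly on $\mathcal N_n$. We set
$$\Gamma(\hat\tau)=\tfrac12\rho^2\Phi_{P_*}''(0)+W.\tag{B.2}$$

It remains to compute the first two coefficients. In this computation, all quantities are evaluated at $P$. Write $dQ_s/dP=1+s\psi+s^2\tilde h+O_{\mathcal D}(|s|^3)$, and let $q=t''(E(\psi Y),E(\psi Y))$. Then
$$I(Q_s,P)=\tfrac12s^2B+s^3\big(E\psi\tilde h+\tfrac{c-1}6E\psi^3\big)+O(s^4),$$
$$T(Q_s)-\tau_P=sB+s^2(E\psi\tilde h+q/2)+O(|s|^3),$$
$$V(Q_s)=B+s(E\psi^3+2q)+O(s^2).$$

On the model, $V=B$. So $E\psi^3+2q$ is the derivative of $B$ along a path in $\mathcal P$ with score $\psi$. Such a path exists by Lemma B.2 applied at $P$. Along it, $\dot\theta=\kappa$ and
$$\dot B=2\kappa'\frac{\partial^2\tau}{\partial\theta\partial\theta'}\kappa-2\zeta'\dot G\kappa+\zeta'\dot\Omega\zeta .$$
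Each of $\dot G$ and $\dot\Omega$ is a covariance with $\psi$ plus a derivative in the direction $\kappa$. Substituting them gives $\dot B=\gamma$ as in (2).

Eliminating $s$ now yields
$$T(Q_s)-\tau_P=e\sqrt B+\frac{e^2}B\Big(\frac\gamma4-\frac{2c+1}{12}E\psi^3\Big)+O(|e|^3),$$
$$V(Q_s)=B+\frac{e\gamma}{\sqrt B}+O(e^2).$$
Thus $\Phi_P(0)=(1+\rho^2)B(P)$ and $\Phi_P'(0)=2\sqrt{B(P)}\,(\beta(P)-\beta^*(P))$.

(ii) Take $P=P_*$. The curve $Q_s$ is the same for both estimators. Let $P_s$ be the path of Lemma B.2 with $J=0$, so that $H(Q_s,P_s)=O(s^2)$. We apply (B.1) three times.

- $T_1-T_2$ and its influence function vanish at $P_s$. Hence $(T_1-T_2)(Q_s)=O(s^4)$.
- $\beta_1-\beta_2$ vanishes at $P_s$. Hence $(\beta_1-\beta_2)(Q_s)=O(s^2)$.
- $V_1-V_2$ vanishes at $P_s$, and its influence function vanishes at $P_*$. Hence $(V_1-V_2)(Q_s)=O(|s|^3)$.

The two functions $\Phi_{P_*}$ therefore differ by $O(|e|^3)$, and have the same second derivative at 0.

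We turn to $W$. The term $E_*(\psi\nabla\beta_{P_*})$ is the derivative of $\beta(P_s)$ at 0, so it is common to both estimators.

The mean-zero subspace of $L^2(P_*)$ is the orthogonal sum of the tangent functions and the span of $y$. Tangent functions in $\mathcal D$ are dense in the first summand. By Lemma B.2, the symmetric kernel $k_1-k_2$ annihilates them. The two kernels thus differ only in their components $y(x_1)'A_iy(x_2)$. It follows that
$$E_*k_1^2-E_*k_2^2=\|A_1\|^2-\|A_2\|^2.\qquad\square$$

**Proof of Theorem 4.1.** For $\hat\tau^*$ we have $\beta=\beta^*$, so Theorem 3.1 gives $\mathcal E_n(\hat\tau^*)\to\Gamma^*$. It suffices to prove (5).

**Step 1: distributions that are least favorable for two centers.** Let $P_u$ be the family of Lemma B.2, built from the functions $\xi_j$ in (A.9). Let $s_n=\rho/\sqrt{nB}$. For $|u|\le n^{-1/3}$, define
$$Q_u=P_*\big[F_u+s_n^2(h-\chi/2)\big].$$
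Then $H(Q_u,P_u)=O(1/n)$.

For $|s|\le2s_n$, let $u'=u-(s,0,\dots,0)$. Integrate (B.7) from $u'$ to $u$ and use (B.6). This gives
$$\log\frac{dQ_u}{dP_{u'}}=s\psi_{P_{u'}}+\frac{s^2}2\chi+s_n^2\Big(h-\frac\chi2\Big)+\text{const}+O_{\mathcal D}(n^{-7/6}).$$
As at the start of the proof of Lemma B.3, it follows that $I(Q_u,P_{u'})=s^2B/2+o(1/n)$.

This divergence is continuous in $(u,s)$. It therefore equals $\rho^2/(2n)$ at some $s_\pm(u)=\pm s_n(1+o(1))$. We take the root closest to 0 on each side, which is measurable in $u$. Let $P_u^\pm$ be the corresponding distributions $P_{u'}$, and let $\tau_u^\pm$ be their values of $\tau_P$. Then $P_u^\pm\in\mathcal N_n$, $Q_u\in\mathcal B_n(P_u^\pm)$, and
$$\tau_u^\pm=T(Q_u)\mp s_nB\,(1+o(1)).\tag{B.3}$$

Apply Lemma B.3 with $P=P_u^\pm$ and $Q^\circ=Q_u$. Take for $Q$ the point $e=\pm\rho/\sqrt n$ of the curve in the preceding proof. Since $\Phi_P'(0)=0$ for $\hat\tau^*$, Lemma B.1 gives, for both signs,
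$$nE_{Q_u}(\hat\tau^*-\tau_u^\pm)^2\ge(1+\rho^2)B(P_u^\pm)+\Gamma^*/n-o(n^{-1}).\tag{B.4}$$

**Step 2: $\hat\tau^*$ is nearly a posterior mean.** Let $n^{1/3}u$ have density proportional to $\exp\{-1/(1-|z|^2)\}$ on the unit ball. Let $S_j(u)$ be the derivative in $u_j$ of the log prior density of $u$. It is $O(n^{1/3})$ in every $L^q$, $q<\infty$.

Given $u$, draw the sample $\mathbf X$ from $Q_u^{\otimes n}$. Let $\mathbb M_n$ be its marginal law, and let $\mathbb E$ denote joint expectation.

Put $Z=P_n-Q_u$ and $\sigma_{j,u}=\partial_j\log(dQ_u/dP_*)$, so that $Z\sigma_{j,u}=P_n\sigma_{j,u}$. By Lemma B.2 and (B.1),
$$\sigma_{0,u}=\nabla T_{Q_u}+O_{\mathcal D}(n^{-2/3}),\qquad\sigma_{j,u}=\xi_j+O_{\mathcal D}(n^{-1/3}).$$

Expand $\hat\tau^*$ around $Q_u$ as in Lemma B.1. Replacing $t''$ and $t_1$ by their values at $P_*$ costs $O(n^{-4/3})$ in $L^2$. Now use (A.9) with $a=-1$. With $U_0=1$ and $U_j=Zf_j$ for $j\ge1$,
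$$\hat\tau^*=T(Q_u)+\frac{t_1(E_*Y)}n+\sum_{j=0}^JU_j\,P_n\sigma_{j,u}+O_{L^2}(n^{-7/6}).\tag{B.5}$$

For a fixed sample, the posterior density of $u$ is smooth and compactly supported. Its log derivative is $S_j+nP_n\sigma_{j,u}$. Integration by parts gives
$$\mathbb E[U_jP_n\sigma_{j,u}\mid\mathbf X]=-n^{-1}\mathbb E[\partial_jU_j+U_jS_j\mid\mathbf X].$$
For $j\ge1$, we have $\partial_jU_j=-E_*(f_j\xi_j)+O(n^{-1/3})$ and $U_jS_j=O_{L^2}(n^{-1/6})$.

Take conditional expectations in (B.5). With $C_0=t_1(E_*Y)+\sum_{j\ge1}E_*(f_j\xi_j)$, we obtain
$$\hat\tau^*=\mathbb E[\bar\tau(u)\mid\mathbf X]+O_{L^2}(n^{-7/6}),\qquad\bar\tau(u)=T(Q_u)+\frac{C_0-S_0(u)}n .$$

**Step 3: choosing between the two centers.** Let $\check\tau(u)$ be the point of $[\tau_u^+,\tau_u^-]$ closest to $\bar\tau(u)$. By (B.3), the two differ only when $|S_0|\ge\varepsilon_0\sqrt n$. In that case they differ by at most $2|S_0|/n$. Hence
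$$|\check\tau-\bar\tau|\le Cn^{-5/2}S_0^4=O_{L^2}(n^{-7/6}).$$

Given $u$, and independently of the sample, choose the center $P$ to be $P_u^+$ or $P_u^-$. Use the probabilities that make $\mathbb E[\tau_P\mid u]=\check\tau(u)$. The sample has law $Q_u^{\otimes n}$ under either choice. The posterior mean of $\tau_P$ is therefore
$$\tau^B=\mathbb E[\check\tau(u)\mid\mathbf X]=\hat\tau^*+O_{L^2}(n^{-7/6}).$$

**Step 4: the bound.** We may assume that $\delta\in L^2(\mathbb M_n)$, since otherwise $\mathcal E_n(\delta)=\infty$. By orthogonality,
$$\mathbb E(\delta-\tau_P)^2=\mathbb E(\hat\tau^*-\tau_P)^2+\mathbb E(\delta-\tau^B)^2-\mathbb E(\hat\tau^*-\tau^B)^2 .$$
A supremum is at least an average. So (B.4) gives
$$\mathcal E_n(\delta)\ge n^2\mathbb E(\delta-\tau_P)^2-n(1+\rho^2)\mathbb EB(P)\ge\Gamma^*+n^2\mathbb E(\delta-\tau^B)^2-o(1).$$

Let $\omega_n=n\|\hat\tau^*-\tau^B\|_{L^2}=O(n^{-1/6})$. By the triangle inequality,
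$$n^2\mathbb E(\delta-\tau^B)^2\ge(1-\omega_n)\,n^2\mathbb E(\delta-\hat\tau^*)^2-\omega_n .$$
None of the remainders depends on $\delta$. This proves (5). □

**Proof of Corollary 4.2.** (i) Let $\hat\tau=\tau(\hat\theta)+\hat b/n$. Expansion (B.5) holds for $\hat\tau$ with the last term of (A.9) added. Under $Q_u^{\otimes n}$, $n(\hat\tau-\hat\tau^*)$ therefore equals a nonrandom term plus
$$-\tfrac12(1+a)\,n(Zy)'K(Zy)+o_{L^2}(1).$$
Its variance tends to $(1+a)^2\|K\|^2/2$, uniformly in $u$. The inequality follows from (5), and the case of equality follows from Theorem 3.1.

(ii) Use the same $\ell$ in both problems, so that $P_u$ and the prior are the same. Since $H(Q_u,P_u)=O(1/n)$, both mixtures $\mathbb M_n$ are within $O(n^{-1/2})$ in total variation of the prior mixture of $P_u^{\otimes n}$.

If one sequence attained both bounds, (5) would make the two optimal estimators differ by $o_P(1/n)$ under this mixture. But $n$ times their difference converges in probability to the difference of the two values of $\beta^*(P_*)$, which is not zero. □

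### B.2. Auxiliary lemmas and proofs

**Lemma B.1.** *For a smooth efficient estimator, uniformly in $P\in\mathcal N_n$ and $Q\in\mathcal B_n(P)$, we have $E_Q\hat\tau=T(Q)+\beta(Q)/n+O(n^{-2})$ and*
$$nE_Q(\hat\tau-\tau_P)^2=M(Q)^2+V(Q)+W/n+o(n^{-1}),$$
*where $W=2E_*(\psi\nabla\beta_{P_*})+\tfrac12E_*k(X_1,X_2)^2$.*

**Proof.** Let $z=(P_n-Q)Y$, and evaluate $t$, $t_1$ and their derivatives at $QY$. Definition 1(i), the boundedness of $\hat\tau$ and the moment bounds on $z$ give
$$\hat\tau=T(Q)+L_1+L_2+L_3+O_{L^2}(n^{-2}),$$
where
$$L_1=t'z,\qquad L_2=\tfrac12t''(z,z)+t_1/n,\qquad L_3=\tfrac16t'''(z,z,z)+t_1'z/n .$$
The formula for the mean follows. Since $M(Q)=O(1)$, $n$ times the squared bias is $M(Q)^2+O(n^{-3/2})$.

Let $\bar Y=Y-QY$ and $\upsilon=E_Q(\nabla T_Q\,\bar Y)$. Expanding the sums gives $n\operatorname{Var}L_1=V(Q)$ and
$$n^2\operatorname{Var}L_2=\tfrac12E_Q\,t''(\bar Y(X_1),\bar Y(X_2))^2+O(n^{-1}),$$
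$$n^2\operatorname{Cov}(L_1,L_2+L_3)=\tfrac12E_Q[\nabla T_Q\,t''(\bar Y,\bar Y)]+\tfrac12E_Q\,t'''(\upsilon,\bar Y,\bar Y)+t_1'\upsilon+O(n^{-1}).$$
The three leading terms in the last line add up to $E_Q(\nabla T_Q\nabla\beta_Q)$. All other contributions to $\operatorname{Var}\hat\tau$ are $O(n^{-5/2})$. By (A.1), the coefficients of $n^{-2}$ converge to their values at $P_*$. □

**Lemma B.2.** *Let $\xi_0=\psi$, and let $\xi_1,\dots,\xi_J\in\mathcal D$ be tangent at $P_*$. The functions $\chi_j(x)=E_*[\xi_j(X)k(X,x)]$ are the same for all smooth efficient estimators.*

*Moreover, there is a family $P_u=P_*[F_u]\in\mathcal P$, defined for $u=(u_0,\dots,u_J)$ near 0, with the following properties. We have $F_0=0$, all derivatives of $F_u$ in $u$ are $O_{\mathcal D}(1)$, the scores at 0 are the $\xi_j$, and*
$$\psi_{P_u}=\psi+\sum_{j=0}^Ju_j\big(\chi_j-E_*(\xi_j\psi)\big)+O_{\mathcal D}(|u|^2),\tag{B.6}$$
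$$\partial_0\log(dP_u/dP_*)=\psi_{P_u}+O_{\mathcal D}(|u|^2).\tag{B.7}$$

**Proof.** Define the $\chi_j$ first from the kernel of EL, and put
$$F_u=\sum_{j=0}^Ju_j\xi_j+\tfrac12u_0^2\chi_0+u_0\sum_{j=1}^Ju_j\chi_j+\alpha(u)'y .$$
We determine $\theta(u)$ and $\alpha(u)$ from the equation $E_*[e^{\ell(F_u)}g(X,\theta)]=0$.

Its Jacobian in $(\theta,\alpha)$ at $u=0$ is $(G,\Omega\Xi)$. This matrix is nonsingular, because $\Xi'(G,\Omega\Xi)=(0,I)$ and $G$ has full rank. Hence a smooth solution exists. Differentiating the equation and multiplying by $\Xi'$ gives $\partial_j\alpha(0)=-E_*(y\xi_j)=0$. So the scores at 0 are the $\xi_j$.

For any smooth efficient estimator, $\psi_{P_u}=t'(P_uY)(Y-P_uY)$. Expanding this identity gives (B.6) with that estimator's kernel. The left side does not depend on the estimator, so neither do the $\chi_j$.

Since $\ell'(F_u)=1+O_{\mathcal D}(|u|^2)$, comparison of $\partial_0F_u$ with (B.6) gives
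$$\partial_0\log(dP_u/dP_*)-\psi_{P_u}=\alpha_0(u)+\partial_0\alpha(u)'y+O_{\mathcal D}(|u|^2)$$
for some scalar $\alpha_0(u)$. The left side is tangent at $P_u$.

Take inner products under $P_u$ with $1$ and $y_{P_u}$, choosing $\Xi$ continuously in $u$. The resulting linear system for $(\alpha_0,\partial_0\alpha)$ has a matrix that tends to the identity and a right side that is $O(|u|^2)$. This proves (B.7). □

**Lemma B.3.** *Let $P\in\mathcal N_n$ and $Q^\circ=w^\circ P$. Suppose that $|w^\circ-1|\le\eta$, that $I(Q^\circ,P)=\rho^2/(2n)$, and that*
$$\log w^\circ=s\psi_P+s^2h+\mathrm{const}+o_{\mathcal D}(n^{-1}),\qquad s=O(n^{-1/2}).$$
*Then, for a smooth efficient estimator, $M(Q^\circ)=\operatorname{sign}(s)\rho\sqrt B+o(1)$. Moreover, uniformly over the $Q\in\mathcal B_n(P)$ with $sM(Q)\ge0$,*
$$M(Q)^2+V(Q)\le M(Q^\circ)^2+V(Q^\circ)+o(n^{-1}).$$

**Proof.** A superscript $\circ$ denotes evaluation at $Q^\circ$.

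The function $\log w^\circ$ is bounded, has $P$-variance $O(1/n)$, and satisfies $E_Pw^\circ=1$. Its mean is therefore $O(1/n)$, and $w^\circ=1+s\psi_P+O_{\mathcal D}(1/n)$. It follows that $I(Q^\circ,P)=s^2B/2+o(1/n)$. Hence $ns^2B\to\rho^2$ and
$$M^\circ=\sqrt n\,sB+o(1)=\frac{\rho^2}{\sqrt n\,s}+o(1).$$
This proves the first claim.

Next, $\phi'(e^z)=z+cz^2/2+O(|z|^3)$. Up to additive constants, we thus have
$$\nabla T_{Q^\circ}=\psi_P+s\chi+o_{\mathcal D}(|s|),\qquad\nabla V_{Q^\circ}=\psi^2+2\chi+o_{\mathcal D}(1),$$
$$\phi'(w^\circ)/s=\psi_P+s(h+c\psi^2/2)+o_{\mathcal D}(|s|).$$

Consider the functional $N(Q)=M(Q)+V(Q)/(2M^\circ)$. By the definition of $h$,
$$\nabla N_{Q^\circ}=\frac{\sqrt n}s\,\phi'(w^\circ)+\text{const}+o_{\mathcal D}(1).$$

Let $Q\in\mathcal B_n(P)$ and $H=H(Q,Q^\circ)$. By (A.4), $(Q-Q^\circ)\phi'(w^\circ)\le-\varepsilon_0H^2$. Since $\sqrt n/|s|$ is of exact order $n$, (A.1) and (B.1) give
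$$\operatorname{sign}(s)\,(N-N^\circ)\le-\varepsilon_0nH^2+o(1)H+O(\sqrt n\,H^2).$$

Finally, we have the identity
$$M^2+V-(M^\circ)^2-V^\circ=(M+M^\circ)(N-N^\circ)-\frac{(M-M^\circ)(V-V^\circ)}{2M^\circ}.$$
The last term is $O(\sqrt n\,H^2)$. When $sM(Q)\ge0$, the factor $\operatorname{sign}(s)(M+M^\circ)$ lies between two positive constants. For large $n$, the whole expression is then at most $-\varepsilon_0nH^2+o(1)H$. Its maximum over $H\ge0$ is $o(1/n)$. □
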